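# Affine-Adaptive Gradient Algorithms for Nonconvex-PL Minimax Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive matrices are widely used in minimax training, but the known guarantees for nonconvex Polyak-Łojasiewicz (PL) problems do not show that they improve the conditioning. A minimax problem is unchanged by a substitution $y=Tu+Cx$ of its dual variable. Its smoothness $L$, condition number $\kappa$ and noise level $\sigma$, however, can change by arbitrarily large factors. We propose a gradient descent ascent method (AffGDA) that is not told $T$ or $C$, and whose leading complexity term is nevertheless that of the best substitution. With a nonsmooth regularizer and initial gap $\Delta$, this term is $\tilde O(\kappa L\Delta\epsilon^{-2})$ for exact oracles and $\tilde O(\kappa^{3/2}L\Delta\sigma\epsilon^{-3})$ for stochastic oracles. For exact oracles and a mild regularity condition, the whole bound depends only polylogarithmically on how badly the given coordinates are chosen. The objective need not be convex in $x$ or concave in $y$.

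## 1 Introduction

Minimax optimization underlies adversarial training, robust learning and parts of reinforcement learning. We consider the problem

$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^p}\ f(x,y)+\psi(x),\qquad f(x,y)=\mathbb E_\xi[f(x,y;\xi)],\tag{1}$$

where $f$ is smooth, possibly nonconvex in $x$, and PL in $y$. The regularizer $\psi$ is convex and possibly nonsmooth. With $F(x)=\max_yf(x,y)$, the problem is to minimize $\Psi=F+\psi$. We call $x$ *$\epsilon$-stationary* if $\operatorname{dist}(0,\nabla F(x)+\partial\psi(x))\le\epsilon$. This also bounds the usual gradient mapping by $\epsilon$, for every step size.

Neither $\Psi$ nor its stationary points change when $f$ is replaced by

$$\bar f(x,u)=f(x,Tu+Cx),\qquad T\text{ invertible}.\tag{2}$$

The constants in the known complexity bounds do change. The matrix $T$ preconditions the dual variable, and the shear $C$ lets it follow the primal variable. For example, let $f=\phi(x)-\frac12\|y-ax\|^2$ with $\phi$ 1-smooth. Every rescaling of $y$ alone leaves $L\ge a^2-1$, whereas $y=u+ax$ gives $L=\kappa=1$. We ask whether an adaptive method can do as well as if it had been given the best $T$ and $C$.

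**Table 1.** Leading terms for Problem (1). The constants $L_0,\kappa_0,\sigma_0$ refer to the given coordinates. The constants $L,\kappa,\sigma$ refer to any substitution (2), unknown to the method.

| Algorithm | Oracle | Leading term | Nonsmooth $\psi$ |
|---|---|---|---|
| Smoothed-AGDA (Yang et al., 2022) | exact | $O(\kappa_0L_0\Delta\epsilon^{-2})$ | no |
| Smoothed-AGDA (Yang et al., 2022) | stochastic | $O(\kappa_0^2L_0\Delta\sigma_0^2\epsilon^{-4})$ | no |
| AdaMSGDA (Huang et al., 2025) | stochastic | $\tilde O(\mathrm{poly}(\kappa_0)\,\epsilon^{-3})$ | yes |
| AffGDA | exact | $\tilde O(\kappa L\Delta\epsilon^{-2})$ | yes |
| AffGDA | stochastic | $\tilde O(\kappa^{3/2}L\Delta\sigma\epsilon^{-3})$ | yes |

Nouiehed et al. (2019) solved nonconvex-PL problems by multi-step descent ascent. Yang et al. (2022) used a proximal center to obtain linear dependence on $\kappa_0$. Pan and Li (2026) proved this optimal for deterministic methods in high dimension. Zhang et al. (2026) proved a lower bound of order $\kappa_0^{3/2}\epsilon^{-3}$ for strongly concave duals under averaged smoothness. Our starting point is the AdaMSGDA method of Huang et al. (2025), which allows general adaptive matrices for $x$ and for $y$. Its guarantee is stated in the given coordinates, and it worsens with the condition number of the dual matrix.

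Competing with the best preconditioner has been studied in convex minimization. Kunstner et al. (2023) use cutting planes, and Gao et al. (2024) use online learning. Jin and Mokhtari (2025) give an affine-invariant analysis of BFGS. Hu and Simchi-Levi (2026) learn preconditioners online in nonconvex minimization. For games, Wang et al. (2020) use a Hessian-based shear to obtain local convergence, and Schäfer and Anandkumar (2019) solve a local model game at each step.

Two obstacles separate these results from Problem (1). First, a failed step on a nonconvex function gives no evident cutting plane. Second, good coordinates for a saddle function cannot be averaged. For $a\ge1$, both substitutions $y=u/a\pm ax$ make $\frac12(a^2x^2-y^2)$ 2-smooth, but their midpoint leaves curvature $a^2$.

Our contributions are as follows.

- **(i)** We propose AffGDA. It treats one fixed, indefinite quadratic part of $f$ exactly, and learns a joint adaptive matrix on $(x,y)$ for the remainder.
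- **(ii)** We show how to turn any failure of this model into a valid correction of the matrix. The construction uses third differences, so it applies to saddle functions that are unbounded in both directions.
- **(iii)** We prove the bounds in Table 1. The price of adaptation is a polylogarithmic factor and an additive term of lower order in $\epsilon$.

### Notations

Let $z=(x,y)$, $n=d+p$, $I_x=\operatorname{diag}(I_d,0)$, $\|v\|_G=\sqrt{v^\top Gv}$ and $\operatorname{gap}(z)=F(x)-f(z)$. For a function $\phi$, put

$$\mathcal R_\phi(z,v)=\phi(z+v)-\phi(z)-\langle\nabla\phi(z),v\rangle,\qquad\delta_v\phi(z)=\phi(z+v)-\phi(z).$$

We call $\phi$ *$H$-smooth* if $\|\nabla\phi(z+v)-\nabla\phi(z)\|_{H^{-1}}\le\|v\|_H$ for all $z,v$. Equivalently, $|\mathcal R_\phi(z,v)|\le\frac12\|v\|_H^2$ for all $z,v$. For the unknown substitution (2), define

$$S=\begin{pmatrix}I&0\\C&T\end{pmatrix},\qquad H=(SS^\top)^{-1},\qquad\|g\|_*=\|g\|_{H^{-1}}=\|S^\top g\|.$$

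Note that $H\succeq I_x$ and $\|(h,0)\|_*=\|h\|$. The notation $\tilde O$ hides powers of $\log\Gamma$, with $\Gamma$ defined below.

## 2 Methods

An oracle call returns the value and gradient of $f(\cdot;\xi)$ at one point. A sample may be queried repeatedly. The method is given $z_1$, a subgradient $\zeta_1\in\partial\psi(x_1)$, and the scalars $L,\kappa,\sigma,\Delta$ of Section 3. It also receives crude bounds

$$K\ge\max\{\|S\|^2,\|S^{-1}\|^2\},\qquad\Gamma\ge2nK\kappa+\frac{L\Delta+\sigma^2+(\|\nabla f(z_1)\|+\|\zeta_1\|)^2}{\epsilon^2}.$$

**Normalization.** Let $\Lambda$ be a large absolute multiple of $\log\Gamma$, and put $\bar\kappa=\Lambda\kappa$. Replace $f(z)$ by $\frac{\Lambda L}{\epsilon^2}f(\frac{\epsilon}{\Lambda L}z)$, and likewise $\psi$. Then:

- every sample function is $(H/\Lambda)$-smooth;
- the PL constant of $\bar f$ is $1/\bar\kappa$;
- the target accuracy is 1;
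- $\Delta$ and $\sigma$ become $\Lambda L\Delta/\epsilon^2$ and $\sigma/\epsilon$.

The algorithms, Lemmas 2–7 and the Appendix use these units.

### 2.1 The Model and the Adaptive Matrix

The method first computes a symmetric *model matrix* $M$ (Lemma 4), which never changes. Put $r_\xi(z)=f(z;\xi)-\frac12z^\top Mz$ and $r=\mathbb E\,r_\xi$.

The adaptive matrix $G$ starts at $G_0=\frac12(I_x+I/K)\preceq H$. A *certificate* is a vector $u$ with $\|u\|_{G^{-1}}=1$ and $\|u\|_*\le\frac12$. It shows that $G$ is too small along $u$. There are two updates.

- **Grow**$(u)$, for a certificate $u$: set $G\leftarrow G+uu^\top$.
- **Shrink**$(g)$, for $\|g\|_{G^{-1}}\le1$: set $G\leftarrow G-\frac12gg^\top$. Then raise to 1 every eigenvalue of $G_0^{-1/2}GG_0^{-1/2}$ that is below 1.

Let $\theta$ be the current tolerance and $\beta=1/100$. The routine **Test**$(z,v)$ puts $\ell=\max\{\theta,\|v\|_G\}$ and checks

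$$|\mathcal R_{r_\xi}(z,v)|\le\tfrac\beta2\ell^2,\qquad\|\nabla r_\xi(z+v)-\nabla r_\xi(z)\|_{G^{-1}}\le\tfrac\beta2\ell.\tag{3}$$

It checks once if the oracle is exact, and on $\tilde O(K^4)$ fresh samples otherwise. A violation is converted into a certificate (Lemma 5).

A *precise estimate* of a gradient has Euclidean error at most $\theta/\sqrt{2K}$. Its error is then at most $\theta$ in both $\|\cdot\|_*$ and $\|\cdot\|_{G^{-1}}$. Finally, let $m=\lceil n(1+\ln(2K^2))\rceil$ and $\nu=2(m+X)$, where $X$ counts the Shrink calls made so far in line 5 of Algorithm 2.

### 2.2 AffGDA Algorithm for NC-PL Minimax Optimization

As in Yang et al. (2022), we keep a proximal center $c$. For $\zeta\in\partial\psi(x)$, define

$$\mathcal L(z)=f(z)+\psi(x)+2\|x-c\|^2,\qquad\rho=\nabla f(z)+(\zeta+4(x-c),0).$$

We call $\rho$ the *residual*. The matrices $G$ and $M$ together determine the learned shear $J$:

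$$W=G-M,\qquad Jv=(v,-W_{yy}^{-1}W_{yx}v),\qquad D=J^\top WJ.$$

This is well defined because $M_{yy}\preceq0$.

A step has the form $s=a+b$, with primal part $a=Js_x$ and dual part $b\in\{0\}\times\mathbb R^p$. Given an estimate $\hat\nabla$ of $\nabla f(z)$, the step solves

$$\min_{s_x}\max_b\ \langle\hat\nabla,s\rangle+\tfrac12s^\top Ms+\psi(x+s_x)+2\|x+s_x-c\|^2-\tfrac12\|b\|_G^2.\tag{4}$$

When $D\preceq3I$, this problem is strongly convex and strongly concave. Eliminating $b$ leaves one proximal step for $\psi$ in a matrix metric, the same operation that AdaMSGDA uses. The step also supplies a subgradient of $\psi$ at the new point.

**Algorithm 1: One round, started at $(z^0,\zeta^0)$**

1. Whenever a subroutine returns a certificate, call Grow. Whenever $G$ changes, begin a new *attempt* at line 2 from $(z^0,\zeta^0)$.
2. If $D$ has a unit eigenvector $v$ with eigenvalue above 3, call Shrink$(GJv/\|Jv\|_G)$.
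3. If $G$ has changed or been reset since the last round returned, compute a precise estimate $\hat\rho$ of the residual. If $\|\hat\rho\|_{G^{-1}}>26\sqrt{\bar\kappa\nu}\,\theta$, call Grow$(\hat\rho/\|\hat\rho\|_{G^{-1}})$.
4. For $t=0,1,\dots$:
   - Obtain $\hat\nabla$ with $\|\hat\nabla-\nabla f(z^t)\|_{G^{-1}}\le\beta\theta$, either exactly or by Lemma 6.
   - Solve (4) for $s_t=a_t+b_t$. This gives $z^{t+1}=z^t+s_t$, the subgradient $\zeta^{t+1}$ and the residual $\rho_{t+1}$.
   - Run Test$(z^t,s_t)$ and Test$(z^{t+1},J(x^0-x^{t+1}))$.
   - If $\|a_t\|_G+\|b_t\|_G\le\theta$, return $(z^{t+1},\zeta^{t+1})$. The *defect* of the round is $g=\rho_{t+1}+(J^\top Gb_t,0)$.

**Algorithm 2: AffGDA** (here $c_1$ is a small absolute constant)

1. Compute $M$. Set $(z,\zeta,c)=(z_1,\zeta_1,x_1)$ and $\theta=\Gamma$.
2. Begin a *stage* by setting $G=G_0$. The first stage with $\sqrt{\bar\kappa}\,\theta\le c_1$ is the *moving stage*, and has $N=m+\lceil\Delta/(\bar\kappa\theta^2)\rceil$. All other stages have $N=m$.
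3. Repeat lines 4–6 $N$ times.
4. Update $(z,\zeta)$ by Algorithm 1 and store $(z,\zeta,c)$.
5. With probability $m/N$, compute a precise estimate $\hat g$ of the defect and call Shrink$(\hat g/(3\theta))$.
6. In the moving stage, if $x\ne c$, set $c\leftarrow c+\sqrt{\bar\kappa}\,\theta\,(x-c)/\|x-c\|$.
7. Reset $(z,\zeta,c)$ to a uniformly random triple stored in this stage. If $\bar\kappa\theta\le c_1$, output $x$. Otherwise halve $\theta$ and go to line 2.

Line 5 subtracts gradient outer products, where AdaGrad would add them. This forces the defects to be small in the unknown norm as well as in the learned one.

## 3 Convergence Analysis

All proofs are in the Appendix. The assumptions need to hold for just one substitution (2).

**Assumption 1.** Every $\bar f(\cdot,\cdot;\xi)$ has an $L$-Lipschitz gradient.

**Assumption 2.** For each $x$, the function $\bar f(x,\cdot)$ attains its maximum, and $\|\nabla_u\bar f(x,u)\|^2\ge2\mu(F(x)-\bar f(x,u))$ for all $u$. We write $\kappa=L/\mu\ge1$.

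**Assumption 3.** The sample gradients are unbiased, and $\|\nabla\bar f(x,u;\xi)-\nabla\bar f(x,u)\|\le\sigma$ for all $x,u,\xi$.

**Assumption 4.** The function $\psi$ is proper, closed and convex, and $\Psi(x_1)-\inf\Psi\le\Delta$.

**Lemma 1** (Karimi et al., 2016; Nouiehed et al., 2019, Lemma A.5). *For each $(x,u)$, some maximizer $u^*$ of $\bar f(x,\cdot)$ satisfies $\|u-u^*\|\le\|\nabla_u\bar f(x,u)\|/\mu$. Every maximizer satisfies $\nabla F(x)=\nabla_x\bar f(x,u^*)$, and $\nabla F$ is $2\kappa L$-Lipschitz.*

A positive number is *moderate* if it lies between $(\Lambda\Gamma)^{-O(1)}$ and $(\Lambda\Gamma)^{O(1)}$. A point is moderate if it lies within a moderate distance of $z_1$. "With high probability" (w.h.p.) means with any prescribed moderate failure probability.

### 3.1 Convergence Analysis of the Adaptive Matrix

We measure $G$ by the Lyapunov function of Byrd and Nocedal (1989):

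$$\Phi(G)=\operatorname{tr}(H^{-1}G)-\ln\det(H^{-1}G).$$

**Lemma 2.** *We have $\Phi\ge0$, $\Phi(G_0)\le m$ and $G\preceq2\Phi(G)H$. Shrink$(g)$ changes $\Phi$ by at most $\ln2-\frac12\|g\|_*^2$. Each Grow, and each Shrink in line 2 of Algorithm 1, lowers $\Phi$ by at least $\frac14$.*

Thus $G\preceq\nu H$ throughout, and $G$ changes $O(\nu)$ times per stage. Lemmas 3, 5 and 6 assume $G_0\preceq G\preceq\nu H$, which implies $H\preceq2K^2G$.

Call $(z,v)$ a *witness of strength $A$* for $\phi$ if $v\neq0$ and $|\delta_v^3\phi(z)|\ge A\|v\|_G^2$. The next lemma is our main tool.

**Lemma 3.** *There is an absolute constant $A_0$ with the following property. From a witness of strength $A_0$ for any $H$-smooth $\phi$, one can compute a certificate w.h.p., using $\mathrm{poly}(n,\nu,\log\Gamma)$ values of $\phi$.*

For a fixed direction $w$, write $q_\phi(z,t)=\delta^2_{tw}\phi(z)/t^2$ for the curvature at scale $t$.

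**Lemma 4.** *Using $\mathrm{poly}(n,K,\kappa,\log\Gamma)$ calls, one can compute w.h.p. a symmetric $M$ with two properties.*

*(M1) $-H\preceq M\preceq H$ and $M\preceq\bar\kappa I_x$.*

*(M2) Given $\|w\|^2\le2K$, a moderate $t$ and a sign $\pm$, one can find w.h.p., in $\tilde O(K^2)$ calls, a sample $\xi'$ and moderate $z',t'$ with $t'/t\in2^{\mathbb Z}$ and*
$$\pm\big(q_{f(\cdot;\xi')}(z',t')-w^\top Mw\big)\le\beta/100.$$

*If the oracle is exact and $\nabla^2f$ is $\Gamma$-Lipschitz, the two costs fall to $\tilde O(\kappa+\mathrm{poly}(n))$ and $O(1)$.*

**Lemma 5.** *A violation of (3) with moderate $z$ and $\ell$ yields a certificate w.h.p. The cost is $O(\log\Gamma)$ calls, one use of (M2) and one use of Lemma 3.*

### 3.2 Convergence Analysis of AffGDA Algorithm

**Lemma 6.** *W.h.p., Test$(z,v)$ passes only if*
$$|\mathcal R_r(z,v)|\le\beta\ell^2,\qquad\mathbb E\|\nabla r_\xi(z+v)-\nabla r_\xi(z)\|_{G^{-1}}^2\le\beta^2\ell^2.\tag{5}$$
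*Along any adaptively chosen moderate path, one can w.h.p. maintain the estimates $\hat\nabla$ or return a certificate. The amortized cost is $\tilde O(\sigma/\theta+K^4)$ per segment of $G$-length at most $\theta$. Starting a new path, or computing a precise estimate, costs $\tilde O(K^2+K^2\sigma^2/\theta^2)$.*

**Lemma 7.** *Consider an attempt that reaches line 4, with correct estimates and tests. Put $\ell_t=\max\{\theta,\|a_t\|_G+\|b_t\|_G\}$. Every step has $\ell_t\le\theta+2\|\rho_t\|_{G^{-1}}$. The steps that pass both tests satisfy*
$$\sum_t\ell_t^2\le\theta^2+8\operatorname{gap}(z^0)+16\|\rho_0\|_{G^{-1}}^2.\tag{6}$$
*On return, the residual is $\rho=g-(h,0)$, where $\|g\|_{G^{-1}}\le2\theta$ and $\|h\|\le2\sqrt{\bar\kappa}\,\theta$.*

We state the main result in the original units.

**Theorem 1.** *Under Assumptions 1–4, with probability at least $2/3$, AffGDA outputs an $\epsilon$-stationary point of (1) within the following number of oracle calls.*

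*(a) With a stochastic oracle:*
$$\tilde O\left(\frac{\kappa^{3/2}L\Delta\sigma}{\epsilon^3}+\mathrm{poly}(n,K,\kappa)\Big(1+\frac{L\Delta+\sigma^2}{\epsilon^2}\Big)\right).$$

*(b) With an exact oracle:*
$$O\Big(\frac{\kappa L\Delta}{\epsilon^2}\log^2\Gamma\Big)+\tilde O\big(\mathrm{poly}(n,K,\kappa)\big).$$

*(c) With an exact oracle, if $\nabla^2f$ is $(\Gamma L^2/\epsilon)$-Lipschitz:*
$$O\Big(\frac{\kappa L\Delta}{\epsilon^2}\log^2\Gamma\Big)+\tilde O\big(\kappa n^2+\mathrm{poly}(n)\big).$$

**Remark 1.** The leading terms depend on the dimension and the given coordinates only through logarithms. In (c), any Lipschitz constant of the Hessian can be accommodated by enlarging $\Gamma$. That constant and $K$ then enter the whole bound only polylogarithmically. The leading terms have the same form as the lower bounds cited in Section 1. Those bounds use high dimension and other algorithm or oracle classes, so we do not claim optimality for each fixed $n$.

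**Remark 2.** Theorem 1 concerns oracle complexity. The additive polynomials have high degree, and we do not claim that the method is practical. Compared with Huang et al. (2025), we use function values and mini-batches, and we assume bounded noise rather than bounded variance.

## 4 Conclusion

Adaptive matrices can remove, to leading order, all the ill-conditioning of a nonconvex-PL minimax problem that an affine change of the dual variable can remove. This includes coupling between the two players, which no rescaling of $y$ alone can correct. It remains open whether the additive cost can be made nearly linear in $n$, and whether it can be made polylogarithmic in $K$ under noise.

## A Appendix

### A.1 Convergence Analysis of the Adaptive Matrix

**Proof of Lemma 2.** Let $\lambda_i$ be the eigenvalues of $H^{-1}G$. Then $\Phi=\sum_i(\lambda_i-\ln\lambda_i)\ge\frac12\sum_i\lambda_i$. At $G_0$, the eigenvalues lie in $[1/(2K^2),1]$. This proves the first three claims.

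Adding $\alpha gg^\top$ to $G$ changes $\Phi$ by
$$\alpha\|g\|_*^2-\ln(1+\alpha\|g\|_{G^{-1}}^2).$$
In coordinates where $G_0=I$, we have $H^{-1}\preceq I$. Raising an eigenvalue $\lambda<1$ to 1 therefore changes $\Phi$ by at most $1-\lambda+\ln\lambda\le0$. This gives the bounds for Grow and for a general Shrink.

For line 2, let $Dv=\lambda v$ with $\lambda>3$. Put $w=Jv$ and $w_*=(v,Cv)$, so that $\|w_*\|_H=1$. Since $Ww=(\lambda v,0)$, we have $w^\top Ww=w_*^\top Ww=\lambda$. The vector $w-w_*$ has no $x$-part, so (M1) gives $(w-w_*)^\top M(w-w_*)\le0$. Hence
$$2w^\top Mw_*\ge w^\top Mw+w_*^\top Mw_*\ge\|w\|_G^2-\lambda-1.$$
It follows that
$$\|Gw\|_*\ge w^\top Gw_*=\lambda+w^\top Mw_*\ge\tfrac12(\lambda-1+\|w\|_G^2)\ge\sqrt2\,\|w\|_G.$$
This Shrink therefore changes $\Phi$ by at most $\ln2-1<-\frac14$. ∎

**Proof of Lemma 3.** We search for a local maximum of a smoothed third difference in both position and scale, an idea related to scale selection (Lindeberg, 1998). At such a point the Hessian is semidefinite and nonzero, and this yields a certificate.

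No witness has strength above $4K^2$. It therefore suffices to turn a witness of strength $A\ge A_0$ into either a certificate or a witness of strength $2A$. In the second case we restart, which can happen $O(\log(2K))$ times.

By an affine change of coordinates, a rescaling and a sign change, assume that $G=I$, $\|s\|=1$ and $\delta_s^3\phi(0)\ge A$. We keep the name $H$ for the transformed matrix. Put $\varphi_0=\delta_s^3\phi/A$, which is $(8H/A)$-smooth. Any point with $|\varphi_0|\ge2$ gives a stronger witness.

Let $\varphi$ be $\varphi_0$ clipped to $[-3,3]$, and define
$$U(z,\tau)=\mathbb E\,\varphi(Y),\qquad Y\sim\mathcal N(z,\Sigma),\qquad\Sigma=\eta^2I+\tau ss^\top.$$
The radius $\eta$ is fixed in Step 1. We use three standard facts about Gaussian smoothing.

- The heat equation $\partial_\tau U=\frac12\partial_s^2U$ holds.
- Derivatives of $U$ of order $k\le4$ along unit vectors are $O(\eta^{-k})$.
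- The value $U$ and the entries of $\nabla^2U$ are expectations of $\varphi(Y)$ times polynomials in $Y$, with variance $O(\eta^{-4})$. Medians of sample means estimate them w.h.p. to inverse polynomial accuracy at polynomial cost.

*Step 1: either $U(0,0)\ge\frac34$, or we find a stronger witness.* There are absolute constants $n_0$ and $c_0\in(0,1]$ with this property: every sequence $e_0,\dots,e_{n_0}$ in $[-2,2]$ with $e_0-e_1\ge\frac18$ has a third difference of size at least $c_0$. Otherwise a diagonal limit would be a bounded, nonconstant quadratic sequence on $\mathbb N$. Set $\eta^2=c_0/(1024n)$.

Suppose $U(0,0)<\frac34$, and draw $v\sim\mathcal N(0,\eta^2I)$. By Markov's inequality, $\Pr[\varphi(v)\le\frac78]\ge\frac1{31}$ and $\Pr[\|v\|^2>c_0/16]\le\frac1{64}$. So with constant probability, $\varphi(v)\le\frac78$ and $\|v\|^2\le c_0/16$.

For such $v$, consider $e_j=\varphi_0(jv)$. Either some $|e_j|\ge2$, or some $|\delta_v^3\varphi_0(jv)|\ge c_0$. In the second case, differences commute, so for some $i\in\{0,1,2,3\}$,
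$$|\delta_v^3\phi(jv+is)|\ge c_0A/8\ge2A\|v\|^2.$$
Either case gives a stronger witness. We run $O(\log\Gamma)$ such trials.

*Step 2: if $\tau\ge\tau_0:=512^2$ and $U(z,\tau)\ge\frac12$, we find a stronger witness.* A shift of $z$ by $js$ with $0\le j\le21$ changes $U$ by at most $3\|js\|_{\Sigma^{-1}}\le\frac18$. Consider the average of $\varphi(Y+(i+j+k)s)$ over $0\le i,j,k\le7$. Its mean is at least $\frac38$, so it is at least $\frac14$ with probability at least $\frac1{24}$. In that event, either one of these points has $|\varphi_0|\ge2$, or
$$\delta_{8s}^3\phi(Y)=A\sum_{i,j,k}\varphi_0(Y+(i+j+k)s)\ge128A=2A\|8s\|^2.$$
Again $O(\log\Gamma)$ trials suffice.

*Step 3: ascent.* Put $\alpha=1/(8\tau_0)$, $\omega=\alpha/(32\nu)$ and $V=U+\alpha\tau$. Start at $(0,0)$. At each point, compute a symmetric $Q$ with $\|Q+\nabla^2U\|\le\omega$.

- If $s^\top Qs\le\alpha$, then $\partial_\tau V\ge\alpha/4$. Since $\partial_\tau^2V=O(\eta^{-4})$, raising $\tau$ by a small multiple of $\eta^4$ gains $\Omega(\eta^4)$.
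- Otherwise, if $v^\top Qv<-2\omega$ for a unit vector $v$, then $\partial_v^2U\ge\omega$. Let $t$ be a small multiple of $\sqrt\omega\,\eta^2$. By Taylor's theorem to fourth order, the moves to $z\pm tv$ gain $\Omega(\omega^2\eta^4)$ on average. We estimate both values and take the better move.
- Otherwise we stop.

Throughout, $V\ge\frac34$. If $\tau$ reaches $\tau_0$, then $U\ge\frac12$ and Step 2 applies. Until then $V\le4$. So if Step 2 is not invoked, we stop after polynomially many moves with
$$Q\succeq-2\omega I,\qquad\lambda_{\max}(Q)>\alpha.$$
At this point we sample $Y$ polynomially often. Unless a stronger witness appears, w.h.p. $\pi:=\Pr[\varphi_0(Y)\ge2]$ is below any prescribed inverse polynomial.

*Step 4: clipping does little harm.* We claim that
$$-\nabla^2U\preceq24H/A+O(\sqrt\pi)\,\Sigma^{-1}.\tag{7}$$
Fix $v$ with $\|v\|_{\Sigma^{-1}}=1$, and put $\lambda=8\|v\|_H^2/A$. Write $Y=Y'+tv$, where $t$ is independent of $Y'$ and has the standard normal density $\gamma$. Then
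$$\partial_v^2U=\mathbb E\int\varphi(Y'+tv)\gamma''(t)\,dt.$$
This is at least $-3$, which settles the case $\lambda\ge1$.

Let $\lambda<1$. Fix $Y'$, and put
$$t_0=\inf\{|t|:\varphi_0(Y'+tv)\ge3\},\qquad\pi'=\Pr[\varphi_0(Y)\ge2\mid Y'].$$
For $|t|<t_0$ we have $\varphi=\max\{\varphi_0,-3\}$, so $\varphi+\lambda t^2/2$ is convex there. If $t_0=\infty$, the integral is therefore at least $-\lambda$.

If $t_0<\infty$, then $\varphi_0\ge3$ at $t_0$ or at $-t_0$. On the side where the tangent line at that point does not decrease, $\varphi_0\ge2$ on an interval of length 1. Hence $\pi'\ge\gamma(t_0+1)$.

Choose a smooth cutoff $0\le\chi\le1$ supported in $(-t_0,t_0)$, equal to 1 on $|t|\le t_0-2$, with absolutely bounded first and second derivatives. Take $\chi=0$ if $t_0\le2$. Convexity gives $\int\varphi\,(\chi\gamma)''\ge-\lambda$. The rest of the integral has size
$$O\Big(\int_{|t|\ge t_0-2}(1+t^2)\gamma(t)\,dt\Big)=O\big(\sqrt{\gamma(t_0+1)}\big)=O(\sqrt{\pi'}).$$
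Averaging over $Y'$ and applying Jensen's inequality proves (7).

*Step 5: the certificate.* Make $\pi$ so small that the last term of (7) is at most $\omega I$. Let $u$ be a unit top eigenvector of $Q$. Then
$$\alpha uu^\top\preceq Q+2\omega I\preceq24H/A+4\omega I.$$
With $A_0=192/\alpha$ and $I\preceq\nu H$, this gives $uu^\top\preceq H/4$. Thus $\|u\|_*\le\frac12$. ∎

The next two proofs use two identities. The second is the one behind the inequality of Marchaud (1927).

$$\frac{\mathcal R_\phi(z,tw)}{t^2}=\sum_{j\ge1}2^{-j-1}q_\phi(z,2^{-j}t),\tag{8}$$

$$q_\phi(z,2t)-q_\phi(z,t)=\frac{\delta^3_{tw}\phi(z+tw)+3\delta^3_{tw}\phi(z)}{4t^2}.\tag{9}$$

Identity (8) follows by iterating $\mathcal R_\phi(z,2v)=2\mathcal R_\phi(z,v)+\delta_v^2\phi(z)$. Identity (9) follows by expansion.

Identity (9) gives the following **doubling principle**. Let $\phi$ be $(5H/\Lambda)$-smooth and $\|w\|_G\le1$. Suppose $q_\phi(z,\cdot)$ changes by at least a positive absolute constant between two moderate scales whose ratio is a power of 2. Then one of the $O(\log(\Lambda\Gamma))$ doublings between them gives a witness for $\Lambda\phi/5$ of strength $\Omega(\Lambda/\log(\Lambda\Gamma))$. We choose $\Lambda$ so that this is at least $A_0$. Lemma 3 then gives a certificate.

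**Proof of Lemma 4.** Put $\omega=10^{-6}/K$. By Lemma 1, $\nabla F$ is $(\bar\kappa/4)$-Lipschitz in the normalized units.

*General case.* Choose a moderate $R$ with $R^2\ge\sigma^2+\operatorname{gap}(z_1)+\|\nabla F(x_1)\|^2$. With $Z\sim\mathcal N(0,I)$, let
$$f_R(z)=\mathbb Ef(z+RZ),\qquad V(z)=f_R(z)-\tfrac{\bar\kappa}2\|x-x_1\|^2.$$
Since $f\le F$, smoothness gives $\sup V-V(z_1)=O(n(K+\bar\kappa)R^2)$. The Hessian of $V$ is $(K/R)$-Lipschitz. Polynomially many samples of
$$\nabla f(z+RZ;\xi)\qquad\text{and}\qquad R^{-1}\big(\nabla f(z+RZ;\xi)-\nabla f(z;\xi)\big)Z^\top$$
estimate $\nabla f_R$ within $\omega^2R/(6K)$, and give a symmetric $\hat M$ within $\omega$ of $\nabla^2f_R$.

Start at $z_1$. While $\hat M-\bar\kappa I_x$ has an eigenvalue above $2\omega$, move a distance $\omega R/K$ along its eigenvector, in the estimated uphill direction of $V$. Each move gains at least $\omega^3R^2/(6K^2)$. So the search stops at a moderate point $z$ after polynomially many moves. The matrix $M=\hat M-2\omega I$ then satisfies (M1).

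For (M2), take a small moderate $t'$. The random variable $q_{f(\cdot;\xi')}(z+RZ,t')$ has mean within $\beta/200$ of $w^\top Mw$, and its size is at most $2K^2$. By Markov's inequality, it satisfies either required inequality with probability $\Omega(K^{-2})$.

*Exact oracle with Lipschitz Hessian.* We first maximize $f(x_1,\cdot)$. We apply Lemmas 2 and 3 in $\mathbb R^p$, with $H_{yy}=(TT^\top)^{-1}$ in place of $H$, with $G_0=I/(2K)$, and with $\nu=4m$.

Suppose the current gap is at most $\Delta_0$, and put $\ell^2=\Delta_0/(4\bar\kappa)$. Starting from $G_0$, repeat the following with $g=\nabla_yf$.

- If $\|g\|_{G^{-1}}\le\ell$, call Shrink$(g/\ell)$. Stop after $m$ such calls.
- Otherwise try $s=\ell G^{-1}g/\|g\|_{G^{-1}}$, and accept it if $f$ rises by at least $\ell^2/2$.
- If $s$ is rejected, find a certificate as below and call Grow.

On rejection at $y$, consider $\phi=f(x_1,y)+\Delta_0-f(x_1,\cdot)\ge0$. It satisfies $\mathcal R_\phi(y,s)\ge\ell^2/2$, and it is at most $B=2\Delta_0+2K^2\ell^2$ on the segment from $y$ to $y+s$. Define $\Xi(0)=0$, and let $\Xi'(t)$ be $2-t/B$ clipped to $[0,1]$. Then $\Xi\circ\phi$ agrees with $\phi$ on the segment and takes values in $[0,2B]$. It is $(5H_{yy}/\Lambda)$-smooth, because $\|\nabla\phi\|_*^2\le2\phi/\Lambda$.

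By (8), its curvature along $s/\ell$ is at least $\frac12$ at some moderate scale. At scales above $4\sqrt B$, its curvature is at most $\frac14$. The doubling principle gives the certificate.

There are at most $8\bar\kappa$ accepted steps and, by Lemma 2, $O(m)$ rejections. Lemma 2 also shows that one of the $m$ Shrink calls had $\|g\|_*^2\le4\ell^2$. By the PL inequality and monotonicity, the final gap is at most $2\bar\kappa\ell^2=\Delta_0/2$.

After $O(\log\Gamma)$ repetitions, we are within any prescribed moderate distance of a dual maximizer $z^*=(x_1,y^*)$. The function
$$F(x_1)+\langle\nabla F(x_1),x-x_1\rangle+\tfrac{\bar\kappa}2\|x-x_1\|^2-f(z)$$
is nonnegative and vanishes at $z^*$. Hence $\nabla^2f(z^*)\preceq\bar\kappa I_x$. Finite differences of $n+1$ gradients give a symmetric $\hat M$ within $\omega$ of $\nabla^2f(z^*)$. Then $M=\hat M-\omega I$ satisfies (M1). Property (M2) holds at the current point for every sufficiently small moderate $t'$. ∎

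**Proof of Lemma 5.** For any $\phi$,
$$\langle\nabla\phi(z+v)-\nabla\phi(z),v'\rangle=\mathcal R_\phi(z,v+v')-\mathcal R_\phi(z,v)-\mathcal R_\phi(z+v,v').$$
If the second inequality in (3) fails, apply this identity with a maximizing $v'$ of $G$-length $\ell$. Either kind of violation thus gives a moderate point $\tilde z$ and a direction $\|w\|_G\le1$ with
$$|\mathcal R_{r_\xi}(\tilde z,2\ell w)|>\tfrac\beta{24}(2\ell)^2.$$
Since $|q_{r_\xi}|\le4K^2$, one of the first $O(\log(2K))$ scales $t$ in (8) has
$$|q_{f(\cdot;\xi)}(\tilde z,t)-w^\top Mw|\ge\beta/20.$$
By (M2), we find $\xi',z',t'$ with
$$|q_{f(\cdot;\xi)}(\tilde z,t)-q_{f(\cdot;\xi')}(z',t')|\ge\beta/25.$$
At a common scale $R$, smoothness and Assumption 3 give
$$|q_{f(\cdot;\xi)}(\tilde z,R)-q_{f(\cdot;\xi')}(z',R)|\le2\|w\|_H\big(2\sigma+\|\tilde z-z'\|_H\big)/R.$$
This is at most $\beta/50$ for a large moderate $R\in2^{\mathbb Z}t$. So one of the two curvatures changes by at least $\beta/100$ on the way up to scale $R$. Apply the doubling principle to that sample function. ∎

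### A.2 Convergence Analysis of AffGDA Algorithm

**Proof of Lemma 6.** Each $r_\xi$ is $4K^2G$-smooth. If a sample violates (3) with probability above $\beta^2/(32K^4)$, the test detects this w.h.p. Otherwise (5) follows by taking expectations.

For the estimates we use the recursive estimator of Fang et al. (2018), together with the following consequence of Pinelis (1994). Suppose a martingale in a Hilbert space starts at zero, has increments bounded by $B$, and has total conditional variance at most $V$. Then its norm ever exceeds $\lambda$ with probability at most $2\exp(-\lambda^2/(2V+2B\lambda/3))$. Since the noise has Euclidean norm at most $\sqrt K\sigma$, this already gives the cost of a precise estimate.

Refresh the estimate at the start of the path and after every $k=1+\lfloor\sigma/\theta\rfloor$ segments. At a refresh, first draw $\tilde O(K^2)$ pairs of sample gradients. Each difference has $*$-norm at most $2\sigma$. If one has $G^{-1}$-norm above $4\sigma$, normalizing it gives a certificate. Otherwise, since $G^{-1}\preceq2K^2H^{-1}$, w.h.p. the variance in the $G^{-1}$-norm is $O(\sigma^2)$. A batch of size $\tilde O(1+\sigma^2/\theta^2+K\sigma/\theta)$ then has error at most $\beta\theta/2$.

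On each segment, run Test, and then add the mean of $\tilde O(k+K^2)$ fresh sample gradient differences. By (5), each difference has variance at most $\theta^2$. It deviates from its mean by at most $8K^2\theta$. So w.h.p. the error accumulated between refreshes is at most $\beta\theta/2$. Spreading the refresh cost over $k$ segments gives the claim. ∎

**Proof of Lemma 7.** Put $\tilde M=M+4I_x$. From $D\preceq3I$ and (M1), every $a=Jv$ and every dual vector $b$ satisfy
$$a^\top\tilde Ma\ge\|a\|_G^2,\qquad b^\top\tilde Mb\le0,\qquad\|Jv\|_G^2\le4\bar\kappa\|v\|^2.\tag{10}$$
The optimality condition of (4) is
$$\hat\nabla+Ms_t+(\zeta^{t+1}+4(x^{t+1}-c),0)=Gb_t-(J^\top Gb_t,0).\tag{11}$$
Its right side is orthogonal to the range of $J$. Pair (11) with $a_t-b_t$, and use (10) and the monotonicity of $\partial\psi$. This gives
$$\|a_t\|_G^2+\|b_t\|_G^2\le(\|\rho_t\|_{G^{-1}}+\beta\theta)(\|a_t\|_G+\|b_t\|_G),$$
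which proves the bound on $\ell_t$.

If step $t$ passes its tests, then (5) and (11) give
$$\rho_{t+1}=Gb_t-(J^\top Gb_t,0)+e_t,\qquad\|e_t\|_{G^{-1}}\le2\beta\ell_t.\tag{12}$$
On return, $g=Gb_t+e_t$ and $h=J^\top Gb_t$. The claimed bounds on $g$ and $h$ follow from (10) and (12).

Now suppose that steps $0,\dots,k$ pass their tests and do not return. For each of them, convexity of $\psi$ and (5) give
$$\mathcal L(z^{t+1})-\mathcal L(z^t)\ge\langle\rho_t,s_t\rangle+\tfrac12s_t^\top\tilde Ms_t-\beta\ell_t^2.$$
Pairing (11) with $b_t$ gives
$$\langle\rho_t,b_t\rangle\ge\|b_t\|_G^2-s_t^\top\tilde Mb_t-\beta\ell_t^2.$$
Moreover, by (10),
$$\tfrac12s_t^\top\tilde Ms_t-s_t^\top\tilde Mb_t=\tfrac12a_t^\top\tilde Ma_t-\tfrac12b_t^\top\tilde Mb_t\ge\tfrac12\|a_t\|_G^2.$$
Since $\frac12\|a_t\|_G^2+\|b_t\|_G^2\ge\ell_t^2/3$, we obtain
$$\mathcal L(z^{t+1})-\mathcal L(z^t)\ge(\tfrac13-2\beta)\ell_t^2+\langle\rho_t,a_t\rangle.\tag{13}$$
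For $t\ge1$, (12) gives $\langle\rho_t,a_t\rangle=\langle e_{t-1},a_t\rangle\ge-2\beta\ell_{t-1}\ell_t$.

To bound the total increase, put $a'=J(x^0-x^{k+1})$. The point $z^{k+1}+a'$ has $x$-part $x^0$. The second test, (10) and (12) therefore give
$$\begin{aligned}\mathcal L(z^0)+\operatorname{gap}(z^0)&\ge\mathcal L(z^{k+1}+a')\\&\ge\mathcal L(z^{k+1})+\langle e_k,a'\rangle+(\tfrac12-\beta)\|a'\|_G^2-\beta\theta^2\\&\ge\mathcal L(z^{k+1})-2\beta\ell_k^2.\end{aligned}$$
Summing (13) now yields
$$(\tfrac13-6\beta)\sum_{t\le k}\ell_t^2\le\operatorname{gap}(z^0)+\|\rho_0\|_{G^{-1}}\ell_0.$$
Here $\frac13-6\beta\ge\frac14$, and the last term is at most $\frac18\ell_0^2+2\|\rho_0\|_{G^{-1}}^2$. The returning step adds $\theta^2$. This proves (6). ∎

**Proof of Theorem 1.** We analyze an ideal execution, in which any wrong outcome of a randomized subroutine is replaced by a correct one. Step 3 shows that the real execution agrees with it with probability at least $0.9$.

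*Step 1: all updates are valid.* We argue by induction along the execution. By Lemma 7 and $G\preceq\nu H$, each round starts with a residual $\rho_0=g-(h',0)$, where
$$\|g\|_*\le4\sqrt\nu\,\theta,\qquad\|h'\|\le8\sqrt{\bar\kappa}\,\theta.\tag{14}$$
These bounds allow for a halving of $\theta$ and a move of $c$. In the first round they hold with $g=\rho_0$, because $\theta=\Gamma$.

Hence $\|\hat\rho\|_*\le13\sqrt{\bar\kappa\nu}\,\theta$, so line 3 of Algorithm 1 calls Grow only with certificates. Also $\|\hat g\|_{G^{-1}}\le3\theta$ in line 5 of Algorithm 2. Thus Lemma 2 applies to every update, and $G\preceq\nu H$ persists.

The $y$-part of a defect $g$ is $\nabla_yf$. The PL inequality therefore gives
$$\operatorname{gap}(z)\le\tfrac{\bar\kappa}2\|g\|_*^2.\tag{15}$$

*Step 2: defects are small in the unknown norm.* Fix a stage, with defects $g_1,\dots,g_N$. Let $X'$ be the number of its Shrink calls in line 5, so that $\mathbb EX'=m$. Summing Lemma 2 over the stage gives
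$$\sum_{\text{line 5}}\|\hat g\|_*^2\le18\theta^2(m+X').$$
The coin in each round is independent of that round's defect, and $\|g\|_*^2\le2\|\hat g\|_*^2+2\theta^2$. Therefore
$$\frac1N\sum_{k=1}^N\mathbb E\|g_k\|_*^2\le74\,\theta^2.\tag{16}$$

*Step 3: cost.* Define the *work* of an attempt as $1+\sum_t\ell_t^2/\theta^2$, summing over the steps that pass both tests. Up to a constant, it bounds the number of steps and the number of segments in Lemma 6.

Suppose first that $G$ is unchanged since the previous round returned. Since $G\succeq I_x/2$, Lemma 7 gives $\|\rho_0\|_{G^{-1}}^2=O(\bar\kappa\theta^2)$. By (6) and (15), the work is $O(\bar\kappa(1+\|g\|_*^2/\theta^2))$, where $g$ is the previous defect.

Each stage has $O(\nu)$ other attempts. By line 3 of Algorithm 1, (6), (14) and (15), each of them has work $O(\bar\kappa\nu)$.

There are $O(\log\Gamma)$ stages. The count $X$ is a sum of independent Bernoulli variables with mean $m$ per stage, so $\mathbb E\nu^j=\tilde O(n^j)$ for each fixed $j$. By (16), the expected work of a stage is
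$$O(\bar\kappa N)+\tilde O(\kappa n^2).\tag{17}$$

The same bounds show that the total work is always moderate, because $X$ never exceeds the number of rounds. Hence all iterates are moderate. By Lemma 7 and (12), so are the lengths $\ell$ in all tests, including those that fail. Lemma 5 is therefore always applicable. A union bound over the moderately many subroutine calls shows that the two executions agree with probability at least $0.9$.

The moving stage has $\theta=\Theta(\bar\kappa^{-1/2})$. In the original units, it has $N=m+O(1+\Lambda L\Delta/\epsilon^2)$. With an exact oracle, one unit of work costs $O(1)$ calls. Adding the model and the $O(\nu)$ certificates per stage to (17) gives the bounds (b) and (c) in expectation.

With a stochastic oracle, one unit of work costs $\tilde O(\sigma/\theta+K^4)$ calls. A new path starts only when $G$ changes or is reset, and each stage needs $O(\nu)$ precise estimates. In the original units, the moving stage contributes the leading term $\tilde O(\kappa^{3/2}L\Delta\sigma\epsilon^{-3})$. Every stage has $\theta=\Omega(1/\bar\kappa)$, so all remaining costs fit in the second term of (a).

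*Step 4: accuracy.* Define
$$P(c)=\min_x\{\Psi(x)+2\|x-c\|^2\},$$
and let $\bar x(c)$ be the minimizer. Consider a point $z=S(x,u)$ returned by a round, with defect $g$. Lemma 7 gives
$$\|\nabla_u\bar f(x,u)\|\le\|g\|_*,\qquad\|\nabla_x\bar f(x,u)+\zeta+4(x-c)\|\le\|g\|_*+2\sqrt{\bar\kappa}\,\theta.\tag{18}$$
The function $\bar f(\cdot,u)+\psi+2\|\cdot-c\|^2$ is 3-strongly convex. Its value at $\bar x(c)$ is at most $P(c)$, and its value at $x$ is at least $P(c)-\operatorname{gap}(z)$. With (15) and (18), this implies
$$\|x-\bar x(c)\|=O\big(\sqrt{\bar\kappa}\,(\|g\|_*+\theta)\big).\tag{19}$$

In the moving stage, put $\eta=\sqrt{\bar\kappa}\,\theta\le c_1$. Let $c^+$ be the next center. Using $\bar x(c)$ as a candidate in the definition of $P(c^+)$ gives
$$P(c^+)\le P(c)-4\eta\|\bar x(c)-c\|+8\eta\|x-\bar x(c)\|+2\eta^2.$$
Sum over the stage, and use $P(x_1)-\inf P\le\Delta\le N\eta^2$, (16) and (19). The center selected in line 7 then satisfies
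$$\mathbb E\|\bar x(c)-c\|=O(c_1).$$
Later stages do not move this center.

For the output, Lemma 1 gives $\|\nabla F(x)-\nabla_x\bar f(x,u)\|\le\bar\kappa\|g\|_*$. Together with (18) and (19), this yields
$$\|\nabla F(x)+\zeta\|\le O\big(\bar\kappa(\|g\|_*+\theta)\big)+4\|\bar x(c)-c\|.$$
In the last stage $\bar\kappa\theta\le c_1$, so by (16) the right side has expectation $O(c_1)$. Choose $c_1$ to make this expectation at most $0.1$.

By Markov's inequality, the output misses the normalized target with probability at most $0.1$. The cost exceeds ten times its expectation with probability at most $0.1$. The real and ideal executions differ with probability at most $0.1$. The theorem follows. ∎
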